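# Optimal distance to the oracle in spline-backfitted kernel smoothing without additivity

Claude

*Autonomous unpublished manuscript*

**Short running title.** Distance to the oracle

Spline-backfitted kernel smoothing estimates one component of an additive model almost as well as an oracle who knows the others. We determine how close an estimator can come to the oracle, and show that this does not depend on whether additivity holds. The target is a component of the best additive approximation of the response. We assume $\beta$-Hölder components, a stable design and bounded conditional second moments. For a bandwidth $h\asymp n^{-1/5}$ and $d$ predictors, with $d\log n\le nh$ and $d=o(n^{(10\beta-4)/(10\beta+5)})$, a recursive spline pilot costing $O(nd)$ operations brings the pointwise distance to the oracle down to $n^{-1/2}+\sqrt d\,n^{-9\beta/(10\beta+5)}$. No estimator improves this order, even under exact additivity and normal errors. With more than four conditional moments we also obtain the optimal uniform order. For $d=2$ and $\beta\le2/3$, the least squares pilot fails to be uniformly oracle efficient over the same class, for every number of knots of order $o(n/\log n)$.

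*Keywords:* additive approximation; local linear estimator; martingale; minimax lower bound; Nadaraya–Watson estimator; stochastic approximation

## 1. Introduction

Additive models, studied by Stone (1985) and Hastie and Tibshirani (1990), describe a response through univariate curves and so avoid the slow rates of multivariate smoothing. In applications, additivity is seldom more than an approximation. We therefore let $\{Y_i,\mathbf X_i\}_{i=1}^n$ be i.i.d. copies of $(Y,\mathbf X)$, with $\mathbf X\in[0,1]^d$ and $EY^2<\infty$, and write
$$Y=m(\mathbf X)+e,\qquad m(\mathbf x)=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad Em_\alpha(X_\alpha)=0,\quad E(e\mid X_\alpha)=0,\quad 1\le\alpha\le d. \tag{1.1}$$
This says only that $m$ is the best additive approximation of $Y$ in mean square. The usual additive model is the special case $E(e\mid\mathbf X)=0$. The dimension $d\ge2$ and the distribution may depend on $n$.

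If $c,m_2,\dots,m_d$ were known, one could smooth the oracle responses $Y_{i1}=m_1(X_{i1})+e_i$ against $X_{i1}$. This is an ordinary univariate regression, with or without additivity. Linton (1997) replaced the unknown components by pilot estimates, and Wang and Yang (2009) took the pilot to be a least squares spline. For fixed $d$, exact additivity and Lipschitz components, their spline-backfitted kernel (SBK) and local linear (SBLL) estimators are within $o_p(n^{-2/5})$ of the oracle. This holds pointwise, and uniformly if the errors are normal. Wang and Yang (2007) obtained the uniform result for mixing data with more than $5/2$ moments.

Several other results concern the exactly additive model. Horowitz, Klemelä and Mammen (2006) treated general second-stage smoothers. Wahl (2014) obtained the oracle $L_2$ risk with growing $d$, and allowed nuisance smoothness above $2/5$ for a twice differentiable target and fixed $d$. Gregory, Mammen and Wahl (2021) gave uniform oracle equivalence in sparse Gaussian models, with nuisance smoothness above $4/5$ for such a target. Kim and Choi (2026) developed bands for smooth backfitting with twice differentiable components. Additive approximation goes back to Stone (1985), and Mammen, Linton and Nielsen (1999) studied it by smooth backfitting for fixed $d$ and twice differentiable components. To our knowledge, none of this work identifies the smallest attainable distance to the oracle.

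In this paper we find that distance, under Assumptions (A1)–(A6) below, and attain it without additivity. The pilot has to be changed. Least squares lets each response enter its own pilot value, and interactions turn this into a bias. We update the spline recursively instead, and correct each response with a fit that has not yet used it. The stochastic error of this pilot has mean exactly zero under (1.1). For fixed $d$, Lipschitz components and $h\asymp n^{-1/5}$, the distance to the oracle becomes $O_p(n^{-1/2})$ at a point. It becomes $O_p(\sqrt{\log n/n})$ uniformly when more than four conditional moments are bounded.

Several ingredients come from elsewhere. Stochastic gradient descent on a growing basis is due to Zhang and Simon (2022) and Chen and Klusowski (2024), who studied mean squared error. Our schedule is that of the latter authors' second training stage, and Lemma A.4 is a recursion of their type. We use the averaging principle of Polyak and Juditsky (1992); see Bach and Moulines (2013) for least squares. Nuisance fits based on past observations appear in van der Laan and Lendle (2014). The bias of misspecified least squares is analysed for linear regression by Chang, Kuchibhotla and Rinaldo (2023). Our lower bound perturbs design and regression together, following Robins et al. (2009) and Kennedy et al. (2024).

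Section 2 defines the estimators and states the upper bounds. Section 3 reduces these to three propositions. Section 4 gives the lower bounds, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. The recursive SBK and SBLL estimators

Let $G$ be the Hilbert space of functions $g(\mathbf x)=\sum_\alpha g_\alpha(x_\alpha)$ with $\int_0^1g_\alpha=0$, normed by $\|g\|^2=\sum_\alpha\int_0^1g_\alpha^2$. Write $g^-=\sum_{\alpha\ge2}g_\alpha$.

Fix $\beta>0$ and $r=\lceil\beta\rceil$. Choose a real number $N\ge1$ and a step constant $A$, and put
$$\tau=n/N,\qquad \gamma_t=A/(t+\tau),\qquad N_t=\text{the largest power of 2 not exceeding }1+t/\tau .$$
Let $G_t\subset G$ consist of the functions whose components are polynomials of degree below $r$ on each of $N_t$ equal subintervals. These spaces are nested. Denote by $\Pi_t$ the orthogonal projection onto $G_t$, and define $k_t(\mathbf x)\in G_t$ by $\langle k_t(\mathbf x),g\rangle=g(\mathbf x)$ for $g\in G_t$.

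The observations are used in pairs, which eliminates the intercept. Set $\Delta_tY=(Y_{2t}-Y_{2t-1})/\sqrt2$, and define $\Delta_te$ likewise. For a function $g$, set $\Delta_tg=\{g(\mathbf X_{2t})-g(\mathbf X_{2t-1})\}/\sqrt2$. With $\Phi_t=\Delta_tk_t$, the pilot is
$$\hat g_0=0,\qquad \hat g_t=\hat g_{t-1}+\gamma_t(\Delta_tY-\Delta_t\hat g_{t-1})\Phi_t,\qquad 1\le t\le n/2. \tag{2.1}$$
For $i>n/2$, let $t(i)=\lfloor(i-1)/2\rfloor$ and $U_i=Y_i-\hat g^-_{t(i)}(\mathbf X_i)$. For $i\le n/2$, define $U_i$ by the same rule applied to the sample in reverse order. The pseudo-responses are $\hat Y_{i1}=U_i-\bar U$.

For a kernel $K$ and $j=0,1,2$, put
$$K_{j,x}(v)=\frac1h\Big(\frac{v-x}h\Big)^jK\Big(\frac{v-x}h\Big),\qquad s_j(x)=\frac1n\sum_{i=1}^nK_{j,x}(X_{i1}).$$
The smoothing weights are $W_i(x)=n^{-1}\sum_{j=0}^1b_j(x)K_{j,x}(X_{i1})$. For SBK we take $(b_0,b_1)=(1/s_0,0)$, and for SBLL we take $(b_0,b_1)=(s_2,-s_1)/(s_0s_2-s_1^2)$. In both cases $\sum_iW_i(x)=1$. The estimator and the oracle are
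$$\hat m_1(x)=\sum_{i=1}^nW_i(x)\hat Y_{i1},\qquad \tilde m_1(x)=\sum_{i=1}^nW_i(x)Y_{i1}. \tag{2.2}$$
All results below apply to both choices of weights. We make the following assumptions, in which the constants do not depend on $n$ or $d$.

- **(A1)** For every $\alpha$, $|m_\alpha|\le L$ and $|m_\alpha^{(r-1)}(x)-m_\alpha^{(r-1)}(x')|\le L|x-x'|^{\beta-r+1}$.
- **(A2)** $E(|e|^p\mid\mathbf X)\le\sigma^p$ for some $p\ge2$.
- **(A3)** The marginal densities of the $X_\alpha$ take values in $[\lambda,\Lambda]$, where $\lambda>0$, and for all $g\in G$,
$$\lambda\|g\|^2\le\operatorname{var}g(\mathbf X)\le\Lambda\|g\|^2,\qquad E\big[\{g^-(\mathbf X)-Eg^-(\mathbf X)\}^2\mid X_1\big]\le\Lambda\|g\|^2 .$$
- **(A4)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.
- **(A5)** $n^{-\kappa_2}\le h\le n^{-\kappa_1}$, where $0<\kappa_1\le\kappa_2<1/2$.
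- **(A6)** $A$ is a constant with $A\ge(16\beta+1)/\lambda$, and $d\log n\le nh$. Moreover $dN\le c_0n$, for a sufficiently small constant $c_0$ determined by $\beta,\sigma,p,\lambda,\Lambda,A$.

Let $\mathcal P_n$ be the class of distributions satisfying (A1)–(A3). All stochastic orders in the upper bounds are uniform over $\mathcal P_n$. For $\ell\in\{1,\log n\}$, define
$$\rho_n(\ell)=\sqrt{\frac\ell n}+\sqrt d\,N^{-\beta}+\sqrt{\frac{\ell\,dN}{n^2h}} .$$

**Theorem 1.** *Under (A1)–(A6) with $p=2$, for any $x\in[0,1]$,*
$$|\hat m_1(x)-\tilde m_1(x)|=O_p\{\rho_n(1)\}.$$

**Theorem 2.** *Under (A1)–(A6) with $\kappa_2<1-2/p$,*
$$\sup_{x\in[0,1]}|\hat m_1(x)-\tilde m_1(x)|=O_p\{\rho_n(\log n)+n^{-1/2}h^{-1/p}\log n\}.$$
*If $p>4$, the second term can be omitted.*

The last two terms of $\rho_n(\ell)$ are equal at $N^*(\ell)=(n^2h/\ell)^{1/(2\beta+1)}$. For that choice $\rho_n(\ell)\le2\rho_n^*(\ell)$, where
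$$\rho_n^*(\ell)=\sqrt{\frac\ell n}+\sqrt d\Big(\frac{\ell}{n^2h}\Big)^{\beta/(2\beta+1)}=\sqrt{\frac\ell n}+\sqrt{\frac{\ell}{nh}\cdot\frac{dN^*(\ell)}n}. \tag{2.3}$$
Substitution in Theorems 1 and 2 gives oracle efficiency without additivity.

**Corollary 1.** *Assume (A1)–(A4), $h\asymp n^{-1/5}$, $d\log n\le nh$, and let $A$ be as in (A6). Put $d_n^*=n^{(10\beta-4)/(10\beta+5)}$.*

*(i) If $d=o(d_n^*)$ and $N=N^*(1)$, then $\hat m_1(x)-\tilde m_1(x)=o_p\{(nh)^{-1/2}\}$ at any $x$.*

*(ii) If $p>5/2$, $d\log^2n=o(d_n^*)$ and $N=N^*(\log n)$, then $\sup_x|\hat m_1(x)-\tilde m_1(x)|=o_p\{(nh\log n)^{-1/2}\}$.*

**Remark 1.** By (i), whenever the oracle has its usual normal limit, $\hat m_1(x)$ has the same limit. The variance involves $E(e^2\mid X_1=x)$, which now includes the interactions. Part (ii) is the order needed to transfer a Gumbel limit for the oracle's maximal deviation, and hence a confidence band such as that of Härdle (1989).

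**Remark 2.** If $\mathbf X$ has a density with values in $[c_f,C_f]$, then (A3) holds with $\lambda=c_f$ and $\Lambda=\max\{C_f,(C_f/c_f)^2\}$. Thus $\mathcal P_n$, with $\beta=1$, contains the models of Wang and Yang (2009). Assumption (A3) requires neither smoothness nor existence of a joint density. Assumption (A2) does require the non-additive part $E(e\mid\mathbf X)$ to be bounded.

**Remark 3.** In the cellwise Legendre basis, a step of (2.1) changes at most $2r$ coefficients per predictor, since the centring terms cancel in $\Phi_t$. All refinements of the grid together cost $O(dN)$ operations. The pseudo-responses therefore take $O(nd)$ operations, and no linear system is solved.

## 3. Decomposition

Below, $C$ denotes a generic constant, and $n$ is large. Put
$$\eta=2Ar^2dN/n,\qquad a_n=\sqrt d\,N^{-\beta},\qquad R_t^2=\eta/\gamma_t .$$
Then $\gamma_t\le\eta$, and we take $c_0$ so small that $\eta\le\min(1/2,1/\Lambda)$. The Legendre basis gives $\|k_t(\mathbf x)\|^2\le r^2dN_t$. Hence, for $t\le n/2$ and nonrandom $g\in G$,
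$$\|k_t(\mathbf x)\|\vee\|\Phi_t\|\le R_t\le C\sqrt{dN},\qquad \langle\Phi_t,g\rangle=\Delta_t\Pi_tg,\qquad E(\Delta_tg)^2=\operatorname{var}g(\mathbf X). \tag{3.1}$$

Let $m^\circ=m-\int_{[0,1]^d}m\in G$. The recursion (2.1) is linear in the responses, so
$$\hat g_t=m^\circ+\delta_t+\varepsilon_t .$$
Here $m^\circ+\delta_t$ is the output for the responses $m(\mathbf X_i)$, and $\varepsilon_t$ is the output for the responses $e_i$. For $i>n/2$, put $D_i=(\delta_{t(i)}^-+\varepsilon_{t(i)}^-)(\mathbf X_i)$, and define $D_i$ for $i\le n/2$ from the reversed sample. Then $U_i-Y_{i1}+D_i$ does not depend on $i$. With $\bar K_{j,x}=K_{j,x}-EK_{j,x}(X_1)$, it follows that
$$\tilde m_1(x)-\hat m_1(x)=\frac1n\sum_{i=1}^nY_{i1}+\sum_{j=0}^1b_j(x)\Big\{\frac1n\sum_{i=1}^n\bar K_{j,x}(X_{i1})D_i-\frac{\bar D}n\sum_{i=1}^n\bar K_{j,x}(X_{i1})\Big\}. \tag{3.2}$$

The reversed sample is also i.i.d. It therefore suffices to study sums over a nonrandom set $\mathcal I\subset(n/2,n]$, on which $n/5\le t(i)\le n/2$. Dropping the subscript $j$, we define a variance term and a bias term,
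$$I(x)=\frac1n\sum_{i\in\mathcal I}\bar K_x(X_{i1})\varepsilon^-_{t(i)}(\mathbf X_i),\qquad II(x)=\frac1n\sum_{i\in\mathcal I}\bar K_x(X_{i1})\delta^-_{t(i)}(\mathbf X_i).$$

**Proposition 1.** *Under the assumptions of Theorem 1, $|I(x)|=O_p\{n^{-1/2}+\sqrt{\eta/(nh)}\}$.*

**Proposition 2.** *Under the assumptions of Theorem 2,*
$$\sup_x|I(x)|=O_p\Big(\sqrt{\frac{\log n}n}+\sqrt{\frac{\eta\log n}{nh}}+\chi_n\Big),\qquad \chi_n=\frac{\log n}n\Big(\frac nh\Big)^{1/p}(dN)^{1/2-1/p}.$$

**Proposition 3.** *Under (A1)–(A6), $\sup_x|II(x)|=O_p(a_n)$.*

PROOF OF THEOREMS 1 AND 2. The first term of (3.2) is $O_p(n^{-1/2})$, and $\sup_x|b_j(x)|=O_p(1)$ by Lemma A.2. Assumption (A3) implies
$$|Eg^-(\mathbf X)|\le\sqrt{\Lambda d}\,\|g\|,\qquad g\in G. \tag{3.3}$$
Lemmas A.3 and A.4 therefore give $ED_i^2\le C(\eta+da_n^2)$. By Lemma A.2, the term containing $\bar D$ is
$$O_p\{(\sqrt\eta+\sqrt d\,a_n)\sqrt{\ell/(nh)}\},$$
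with $\ell=1$ at a point and $\ell=\log n$ uniformly. This is $O_p\{\rho_n(\ell)\}$, because $d\log n\le nh$. Propositions 1–3 bound the remaining term.

Finally, $dN\le Cn$ gives $\chi_n\le Cn^{-1/2}h^{-1/p}\log n$. With $y=dN/(nh)$, we also have
$$\chi_n=n^{-1/2}y^{1/2-1/p}h^{1/2-2/p}\log n\le n^{-1/2}(1+\sqrt y)\,h^{1/2-2/p}\log n ,$$
which is $o\{\rho_n(\log n)\}$ when $p>4$. □

## 4. Lower bounds

In this section the constants of $\mathcal P_n$ satisfy $\lambda\le1/2$, $\Lambda\ge3/2$ and $\sigma^p\ge E|Z|^p$, where $Z$ is standard normal. Let $\mathcal P_n^0\subset\mathcal P_n$ be the subclass in which $m_1=0$, $e$ is standard normal and independent of $\mathbf X$, and $\mathbf X$ has a continuous density with values in $[1/2,3/2]$. Put $\psi_n(\ell)=\min\{\rho_n^*(\ell),\sqrt{\ell/(nh)}\}$.

**Theorem 3.** *Under (A4) and (A5), there is $c_*>0$ such that, for any $x\in[0,1]$ and any sequence $d\ge2$,*
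$$\liminf_{n\to\infty}\inf_{\check m}\sup_{\mathcal P_n^0}P\{|\check m(x)-\tilde m_1(x)|\ge c_*\psi_n(1)\}\ge\tfrac13,$$
$$\liminf_{n\to\infty}\inf_{\check m}\sup_{\mathcal P_n^0}P\Big\{\sup_{x\in[0,1]}|\check m(x)-\tilde m_1(x)|\ge c_*\psi_n(\log n)\Big\}\ge\tfrac13,$$
*where the infima are over all estimators.*

If $N=N^*(\ell)$ satisfies (A6), then $\psi_n(\ell)\asymp\rho_n^*(\ell)$ by (2.3). In that range $\rho_n^*(1)$ is the minimax order of the pointwise distance to the oracle, and for $p>4$, $\rho_n^*(\log n)$ is the minimax order of the uniform distance. These orders are the same over $\mathcal P_n$ and $\mathcal P_n^0$. For fixed $d$ and $h\asymp n^{-1/5}$, the pointwise order is
$$n^{-9\beta/(10\beta+5)}\quad\text{if }2/5<\beta<5/8,\qquad\qquad n^{-1/2}\quad\text{if }\beta\ge5/8 .$$

We now turn to the original pilot. For $d=2$, fit an additive step function with $N$ equal cells per predictor by least squares, and let $\hat f_1,\hat f_2$ be its empirically centred components. The estimator of Wang and Yang (2009) is
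$$\hat m_{\rm LS}(x)=\sum_iW_i(x)\{Y_i-\bar Y-\hat f_2(X_{i2})\}.$$

**Theorem 4.** *Let $d=2$ and $0<\beta\le1$, and assume (A4) and (A5). There is $c_*>0$ such that, for every sequence of positive integers $N=o(n/\log n)$,*
$$\sup_{\mathcal P_n}P\Big\{\sup_{x\in[0,1]}|\hat m_{\rm LS}(x)-\tilde m_1(x)|\ge c_*n^{-\beta/(\beta+1)}\Big\}\to1 .$$

Take $h\asymp n^{-1/5}$. For $2/5<\beta<1$, the least squares pilot misses the optimal uniform order by a power of $n$. For $2/5<\beta\le2/3$, it is not even within $o_p(n^{-2/5})$ of the oracle uniformly over $\mathcal P_n$, whereas Corollary 1(ii) applies to (2.2) when $p>5/2$.

## 5. Conclusions

With a recursive pilot, spline-backfitted smoothing needs no additivity assumption, and the pseudo-responses cost $O(nd)$ operations. Under (A1)–(A6) with $N=N^*(\ell)$, the estimator approaches the oracle at the best possible rate at a point, and also uniformly when $p>4$.

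The optimal tuning uses $\beta$ and a lower bound for $\lambda$. The upper bounds also need $d\log n\le nh$. For $h\asymp n^{-1/5}$ and $\beta<4$, this follows from $dN^*(\ell)\le n$, but otherwise it may be a further restriction. We have not studied finite-sample performance.

## Appendix

We write $E_{i-1}$ for expectation given the first $i-1$ observations, and $E^*_{s-1}$ for expectation given the first $s-1$ pairs. Note that $\delta_{t(i)}$ and $\varepsilon_{t(i)}$ depend only on the first $i-1$ observations.

### A.1 Variance reduction

We prove Propositions 1 and 2. Put $\zeta_i(x)=\bar K_x(X_{i1})\varepsilon^-_{t(i)}(\mathbf X_i)$. By Lemma A.2(b), $I=I_1+I_2$, where
$$I_1(x)=\frac1n\sum_{i\in\mathcal I}\{\zeta_i(x)-E_{i-1}\zeta_i(x)\},\qquad I_2(x)=\frac1n\sum_{i\in\mathcal I}\langle w_x,\varepsilon_{t(i)}\rangle .$$

*The term $I_1$.* Lemma A.2(b) gives
$$\sup_xE_{i-1}\zeta_i(x)^2\le Ch^{-1}\big[\|\varepsilon_{t(i)}\|^2+\{E_{i-1}\varepsilon^-_{t(i)}(\mathbf X_i)\}^2\big].$$
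By Lemma A.3(b), the right side has expectation at most $C\eta/h$. Thus $EI_1(x)^2\le C\eta/(nh)$. The same lemma gives $E\sup_x|\zeta_i(x)|^p\le Ch^{-p}\eta^{p/2}$, so Lemma A.1 yields
$$\sup_x|I_1(x)|=O_p\Big(\sqrt{\frac{\eta\log n}{nh}}+\frac{n^{1/p}\sqrt\eta\,\log n}{nh}\Big).$$
The first term dominates when $\kappa_2<1-2/p$.

*The term $I_2$.* We use the notation of Lemma A.3. Part (a) of that lemma gives
$$nI_2(x)=\sum_{s\le n/2}\langle u_s(x),\xi_s\rangle,\qquad u_s(x)=\sum_{i\in\mathcal I:\ t(i)\ge s}\gamma_{t(i)}O_{t(i),s}^T\Pi_{t(i)}w_x .$$
The vectors $u_s(x)\in G_s$ are nonrandom. Since $\gamma_{t(i)}\le5A/n$, they satisfy $\|u_s(x)\|\le C$ and $\|u_s(x)-u_s(x')\|\le C|x-x'|/h$. By Lemma A.3(b) and (3.1),
$$E\langle u_s(x),\xi_s\rangle^2\le E\{V_s^2\langle u_s(x),\Phi_s\rangle^2\}\le C .$$
The $\xi_s$ are martingale differences, so $EI_2(x)^2\le C/n$. This proves Proposition 1.

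For the uniform bound, put $F_s(x)=\langle u_s(x),\Phi_s\rangle$ and $F_s^*=\sup_xF_s(x)^2\le CdN$. We have $EF_s(x)^2\le C$, and $EF_s'(x)^2\le C/h^2$ for almost every $x$. The inequality $F_s^*\le\int F_s^2+2\int|F_sF_s'|$ then gives $EF_s^*\le C/h$.

Apply Lemma A.1 to $V_sF_s(x)$, with the filtration generated by the pairs. By (A2),
$$\sup_xE^*_{s-1}\{V_s^2F_s(x)^2\}\le C+2E^*_{s-1}\{(\Delta_s\varepsilon_{s-1})^2F_s^*\}.$$
Now $F_s^*$ depends only on the predictors of pair $s$, which are independent of $\varepsilon_{s-1}$. Hence Lemma A.3(b) bounds the expectation of the right side by $C(1+\eta/h)$. It also gives
$$E\sup_x|V_sF_s(x)|^p\le CE(F_s^*)^{p/2}\le C(dN)^{p/2-1}/h .$$
Therefore $\sup_x|I_2(x)|=O_p\{\sqrt{(1+\eta/h)\log n/n}+\chi_n\}$, and Proposition 2 follows. □

### A.2 Bias reduction

We prove Proposition 3. Write $\delta^-_{t(i)}(\mathbf X_i)=c_i+c_i'$, where $c_i=E_{i-1}\delta^-_{t(i)}(\mathbf X_i)$.

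First take $\zeta_i(x)=\bar K_x(X_{i1})c_i'$. By Lemma A.2(b) and (A3),
$$\sup_x|E_{i-1}\zeta_i(x)|\le C\|\delta_{t(i)}\|,\qquad \sup_xE_{i-1}\zeta_i(x)^2\le\frac Ch\|\delta_{t(i)}\|^2,\qquad E\sup_x\zeta_i(x)^2\le\frac C{h^2}E\|\delta_{t(i)}\|^2 .$$
Lemma A.4 and Lemma A.1, with $q=2$, show that these terms contribute
$$O_p\Big(a_n+a_n\sqrt{\frac{\log n}{nh}}+\frac{a_n\log n}{\sqrt n\,h}\Big)=O_p(a_n)$$
to $\sup_x|II(x)|$, since $\kappa_2<1/2$.

Next, (3.3) and Lemma A.4 give $P(\max_i|c_i|>M\sqrt d\,a_n)\le C/M^2$ for every $M>0$. For fixed $M$, the variables
$$\bar K_x(X_{i1})\,c_i\,1\{|c_i|\le M\sqrt d\,a_n\}$$
are martingale differences. They are bounded by $CM\sqrt d\,a_n/h$, and their conditional variances are at most $CM^2da_n^2/h$. By Lemma A.1 they contribute $O_p\{a_n\sqrt{d\log n/(nh)}\}=O_p(a_n)$. As $M$ is arbitrary, Proposition 3 follows. □

### A.3 Technical lemmas

We use two inequalities for martingale differences $\zeta_i$ with $Q=\sum_iE_{i-1}\zeta_i^2$. If $|\zeta_i|\le B$, then by Freedman (1975),
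$$P\Big(\Big|\sum_i\zeta_i\Big|\ge y,\ Q\le v^2\Big)\le2\exp\{-y^2/(2v^2+2By)\}.$$
For $p\ge2$, by Burkholder (1973),
$$E\Big|\sum_i\zeta_i\Big|^p\le C_p\Big(EQ^{p/2}+\sum_iE|\zeta_i|^p\Big).$$

**Lemma A.1.** *Let $\zeta_i(x)$, $i\le n$, $x\in[0,1]$, be adapted to a filtration and Lipschitz in $x$, with Lipschitz constants of expectation at most $n^C$. Put $S_i=\sup_x|\zeta_i(x)|$, and let $B\ge n^{-C}$ be nonrandom. Suppose that $\sup_x\sum_iE_{i-1}\zeta_i(x)^2=O_p(v^2)$. Suppose also that either $\max_iS_i\le B$, or $\sum_iES_i^q\le B^q$ for some $q\ge2$. Then*
$$\sup_x\Big|\sum_i\{\zeta_i(x)-E_{i-1}\zeta_i(x)\}\Big|=O_p(v\sqrt{\log n}+B\log n).$$

PROOF. In either case $\sum_iE[S_i1\{S_i>B\}]\le B$. Replacing $\zeta_i$ by $\zeta_i1\{S_i\le B\}$ thus changes the centred sum by $O_p(B)$, uniformly in $x$. Restricting $x$ to a grid of mesh $n^{-2C-1}$ causes another error $O_p(B)$. Freedman's inequality and a union bound over the grid finish the proof. □

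**Lemma A.2.** *Assume (A3)–(A5).*

*(a) We have $\sup_x|b_j(x)|=O_p(1)$ and $\sup_x\sum_iW_i(x)^2=O_p\{(nh)^{-1}\}$. The average $n^{-1}\sum_i\bar K_{j,x}(X_{i1})$ is $O_p\{(nh)^{-1/2}\}$ at a point and $O_p\{\sqrt{\log n/(nh)}\}$ uniformly.*

*(b) There are nonrandom $w_x\in G$ with $E\{\bar K_x(X_1)g^-(\mathbf X)\}=\langle w_x,g\rangle$ for all $g\in G$. They satisfy $\|w_x\|\le C$ and $\|w_x-w_{x'}\|\le C|x-x'|/h$. Moreover, $E\bar K_x(X_1)^2\le C/h$ and*
$$E\big[\bar K_x(X_1)^2\{g^-(\mathbf X)-Eg^-(\mathbf X)\}^2\big]\le C\|g\|^2/h .$$

PROOF. The function $K_{j,x}$ is bounded by $C/h$, is supported in $[x-h,x+h]$, and has Lipschitz constant $C/h^2$ in $x$. Hence $E|K_{j,x}(X_1)|\le C$, $EK_{j,x}(X_1)^2\le C/h$ and $E|K_{j,x}(X_1)-K_{j,x'}(X_1)|\le C|x-x'|/h$.

The bounds on the averages follow from Chebyshev's inequality and Lemma A.1. The matrix $(Es_{j+k}(x))_{j,k=0,1}$ is bounded and uniformly positive definite, because the density of $X_1$ is at least $\lambda$ on at least half of the window. This bounds $b_j$. The bound on the weights follows from $|W_i(x)|\le n^{-1}(|b_0|+|b_1|)K_{0,x}(X_{i1})$.

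For (b), note that $E(\bar K_xg^-)=E\{K_x(g^--Eg^-)\}$, condition on $X_1$, and apply (A3) and the Riesz representation theorem. □

**Lemma A.3.** *Assume (A2), (A3) and (A6). Put $V_s=\Delta_se-\Delta_s\varepsilon_{s-1}$ and $\xi_s=V_s\Phi_s-E^*_{s-1}(V_s\Phi_s)$. For $t\le n/2$, the following hold.*

*(a) $\varepsilon_t=\gamma_t\sum_{s\le t}O_{t,s}\xi_s$, where the $O_{t,s}:G_s\to G_t$ are nonrandom linear maps of norm at most one.*

*(b) $E|\varepsilon_t(\mathbf x)|^p+E|\varepsilon_t^-(\mathbf x)|^p\le C\eta^{p/2}$ for every $\mathbf x$. Also $E\|\varepsilon_t\|^2\le C\eta$ and $E(|V_t|^p\mid\mathbf X_{2t-1},\mathbf X_{2t})\le C$.*

PROOF. Let $\Gamma_s$ be the symmetric operator on $G_s$ with quadratic form $\operatorname{var}g(\mathbf X)$. Its spectrum lies in $[\lambda,\Lambda]$. For $g\in G_s$, (1.1) gives
$$E\{\Delta_se\,\langle\Phi_s,g\rangle\}=\operatorname{cov}\{e,g(\mathbf X)\}=0 .$$
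This is the only orthogonality we need, and it does not require additivity. It implies $E^*_{s-1}(V_s\Phi_s)=-\Gamma_s\varepsilon_{s-1}$, so that
$$\varepsilon_s=(\mathrm{Id}-\gamma_s\Gamma_s)\varepsilon_{s-1}+\gamma_s\xi_s .$$
The spaces are nested, $\gamma_j\Lambda\le1$ and $A\lambda\ge1$. The product of the factors $\mathrm{Id}-\gamma_j\Gamma_j$ over $s<j\le t$ therefore has norm at most
$$\prod_{j=s+1}^t\Big(1-\frac1{j+\tau}\Big)=\frac{s+\tau}{t+\tau}=\frac{\gamma_t}{\gamma_s}$$
on $G_s$. Iteration proves (a).

For (b), write $|\cdot|_p$ for the $L_p$ norm of a random variable, and let
$$M=\max_{t\le n/2}\ \sup_{\|u\|\le1}R_t\,|\langle u,\varepsilon_t\rangle|_p .$$
This is finite, since $\varepsilon_t$ is a finite combination of the $e_i$ with bounded coefficients. By (3.1), $|\varepsilon_t(\mathbf x)|_p\le M$ and $|\varepsilon_t^-(\mathbf x)|_p\le M$ for every $\mathbf x$. Consequently, given the predictors of pair $s$, the $L_p$ norm of $V_s$ is at most $C(1+M)$.

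Let $u$ be nonrandom with $\|u\|\le1$. Then $E\langle u,\Phi_s\rangle^2\le\Lambda$ and $|\langle u,\Phi_s\rangle|\le R_s$, so
$$E|\langle u,\xi_s\rangle|^p\le C(1+M)^pR_s^{p-2}.$$
Also
$$E^*_{s-1}\langle u,\xi_s\rangle^2\le4\sigma^2\Lambda+2E^*_{s-1}\{(\Delta_s\varepsilon_{s-1})^2\langle u,\Phi_s\rangle^2\}.$$
Minkowski's integral inequality, applied to the integral over pair $s$, bounds the $L_{p/2}$ norm of the right side by $C(1+M)^2$.

We now apply Burkholder's inequality to (a). Since $R_s\le R_t$ and $R_t^2=\eta(t+\tau)/A$,
$$|\langle u,\varepsilon_t\rangle|_p\le C(1+M)\gamma_t\big(\sqrt t+t^{1/p}R_t^{1-2/p}\big)\le C(1+M)\gamma_t\sqrt{t+\tau}.$$
As $R_t\gamma_t\sqrt{t+\tau}=\sqrt{A\eta}$, we obtain $M\le C\sqrt\eta\,(1+M)$, with $C$ independent of $c_0$. For small $c_0$ this forces $M\le C\sqrt\eta$. All claims in (b) follow, using $\|\varepsilon_t\|^2=\int_{[0,1]^d}\varepsilon_t(\mathbf x)^2d\mathbf x$. □

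**Lemma A.4.** *Under (A1), (A3) and (A6), $E\max_{n/5\le t\le n/2}\|\delta_t\|^2\le Ca_n^2$.*

PROOF. Put $q_t=m^\circ-\Pi_tm^\circ$ and $s=t+\tau$. Taylor's theorem gives $\|q_t\|^2\le dL^2N_t^{-2\beta}\le Cd(\tau/s)^{2\beta}$. We have
$$\delta_t=\delta_{t-1}-\gamma_t(\Delta_t\delta_{t-1})\Phi_t,\qquad \langle\Phi_t,\delta_{t-1}\rangle=\Delta_t\delta_{t-1}+\Delta_tq_t .$$
Expanding the square and using $\gamma_t\|\Phi_t\|^2\le1/2$, we find
$$\|\delta_t\|^2\le\|\delta_{t-1}\|^2-\tfrac12\gamma_t(\Delta_t\delta_{t-1})^2+\gamma_t(\Delta_tq_t)^2. \tag{A.1}$$
Thus $v_t=E\|\delta_t\|^2$ satisfies $v_0\le dL^2$ and
$$v_t\le\Big(1-\frac{A\lambda}{2s}\Big)v_{t-1}+\frac{Cd}s\Big(\frac\tau s\Big)^{2\beta}.$$
Because $s\ge2$, $A\lambda\ge16\beta$ and $A\lambda/s\le1$,
$$\Big(1-\frac{A\lambda}{2s}\Big)\Big(\frac s{s-1}\Big)^{2\beta}\le e^{-A\lambda/(4s)}\le1-\frac{A\lambda}{8s}.$$
Induction gives $v_t\le C'd(\tau/s)^{2\beta}$ for a large constant $C'$. With $t_0=\lceil n/5\rceil$, (A.1) now bounds the expected maximum by
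$$v_{t_0}+\Lambda\sum_{t_0<t\le n/2}\gamma_t\|q_t\|^2\le Ca_n^2 .\qquad\square$$

### A.4 Proof of Theorem 3

Take $\ell=1$ for the pointwise bound and $\ell=\log n$ for the uniform bound. In this subsection $N$ is an integer chosen for the construction, and $c_1>0$ is a small constant.

*Parameters.* We choose $N$, a number $d'\le d-1$ of active components, $J=d'N$, and an amplitude $\mu$.

- If $dN^*(\ell)\ge nh$, let $N=\lfloor N^*(\ell)\wedge n\rfloor$, $d'=(d-1)\wedge\lfloor n/N\rfloor$ and $\mu^2=c_1\ell J/(n^2h)$. Here $J\ge\{dN^*(\ell)\wedge n\}/4$.
- Otherwise, let $N=\lfloor(n/\ell)^{1/(2\beta+1)}\rfloor$, $d'=1$ and $\mu^2=c_1\ell/n$.

In both cases $J\le n$, $J$ is at least a positive power of $n$, and
$$\mu\ge\sqrt{c_1}\,\psi_n(\ell)/C,\qquad \mu^2/d'\le c_1N^{-2\beta},\qquad \mu^2\min(n,n^2h/J)\le c_1\ell . \tag{A.2}$$

*Construction.* Let $\phi$ be infinitely differentiable and supported in $(0,1)$, with $\phi(1-v)=-\phi(v)$ and $\int\phi^2=1$. For $\theta\in[-1,1]^J$ and $\mathbf z=(x_2,\dots,x_d)$, put
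$$S_\theta(\mathbf z)=\frac1{\sqrt{d'}}\sum_{\alpha=2}^{d'+1}\sum_{l=0}^{N-1}\theta_{\alpha l}\,\phi(Nx_\alpha-l).$$
Let $E_U$ denote expectation for uniform $\mathbf z$. Under this law $S_\theta$ is a sum of independent symmetric variables bounded by $C/\sqrt{d'}$. We have $E_US_\theta S_{\theta'}=\theta^T\theta'/J$ and $E_US_\theta^4\le C$.

In the pointwise case take $M=1$ and $x^{(1)}=x$. In the uniform case take $M=\lfloor1/(8h)\rfloor$ and $x^{(k)}=(8k-4)h$. Choose continuous functions $\varphi_k:[0,1]\to[-1,1]$ of integral zero, equal to one within distance $h$ of $x^{(k)}$, and zero outside $B_k=(x^{(k)}-4h,x^{(k)}+4h)$.

Draw $\theta^0,\dots,\theta^M$ independently from the uniform law $\pi$ on $[-1,1]^J$. For a small fixed $\omega\in(0,1)$, give $\mathbf X=(X_1,\mathbf Z)$ the density
$$1+\frac12\sum_{k=1}^M\varphi_k(x_1)\sin\{\omega S_{\theta^k}(\mathbf z)\}.$$
Both $X_1$ and $\mathbf Z$ are then uniform. Under hypothesis $j\in\{0,\dots,M\}$, let $Y=\mu S_{\theta^j}(\mathbf Z)+e$ with independent standard normal $e$. By (A.2), all these distributions belong to $\mathcal P_n^0$ when $c_1$ is small. Let $P_j$ be the law of the sample under hypothesis $j$, averaged over the $\theta$'s.

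*Reduction to testing.* Under hypothesis $j$,
$$T_k:=\mu^{-1}\Big\{\sum_iW_i(x^{(k)})Y_i-\tilde m_1(x^{(k)})\Big\}=\sum_iW_i(x^{(k)})S_{\theta^j}(\mathbf Z_i).$$
Given the $X_{i1}$ and the $\theta$'s, this has mean
$$\tfrac12E_U\{S_{\theta^j}\sin(\omega S_{\theta^k})\}=\frac{\omega}{2J}(\theta^j)^T\theta^k+O(\omega^3)$$
and variance at most $\frac32\sum_iW_i(x^{(k)})^2$.

By Hoeffding's inequality, $(\theta^j)^T\theta^k/J-\frac131\{j=k\}\to0$ in probability, uniformly in $j$ and $k$. Since $M/(nh)\to0$, Lemma A.2 and Chebyshev's inequality show that, for small $\omega$,
$$\max_k\big|T_k-\tfrac\omega61\{k=j\}\big|\le\omega/24$$
with probability tending to one. If also $\max_k|\check m(x^{(k)})-\tilde m_1(x^{(k)})|<\omega\mu/24$, then the statistic obtained by putting $\check m$ for $\tilde m_1$ in $T_k$ exceeds $\omega/12$ exactly when $k=j$. Such an estimator therefore identifies $j$.

*Divergence.* Fix $j\ge1$. Conditioning on all the $\theta$'s gives $\mathrm{KL}(P_j\|P_0)\le3n\mu^2$.

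For a second bound, condition only on the $X_{i1}$ and on the $\theta^k$ with $k\ne0,j$. These have the same law under both hypotheses and are independent of $(\theta^0,\theta^j)$, so the expected conditional divergence is an upper bound. Let $\mathcal O$ consist of the observations with $X_{i1}\notin B_j$, and let $n_j$ be the number of the others. Then $\mathcal O$ has the same law under $P_j$ and $P_0$.

Let $\pi_{\mathcal O}$ be the posterior, given $\mathcal O$, of the parameter in the regression function. The quantity $E\,\mathrm{KL}(\pi_{\mathcal O}\|\pi)$ is a mutual information. It is thus at most the average divergence from the model with zero regression function, which gives
$$E\,\mathrm{KL}(\pi_{\mathcal O}\|\pi)\le n\mu^2 .$$

The remaining $n_j$ observations are governed by a design parameter and a regression parameter. Given $\mathcal O$, these are $(\theta,\theta)$ under $P_j$, with $\theta\sim\pi_{\mathcal O}$. Under $P_0$ they are $(\theta',\theta'')$, with independent $\theta'\sim\pi$ and $\theta''\sim\pi_{\mathcal O}$. For fixed parameter values, the divergence per observation is at most
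$$|\theta-\theta'|^2/J+3\mu^2 .$$
The first term bounds the $\chi^2$ divergence of the two design densities, and the second bounds the divergence of the normal responses.

Talagrand (1996) showed that any law $Q$ on $\mathbb R^J$ can be coupled with the standard normal law $Q_0$ at mean squared distance at most $2\,\mathrm{KL}(Q\|Q_0)$. The same holds with $\pi$ in place of $Q_0$, since $\pi$ is the image of $Q_0$ under a 1-Lipschitz bijection onto the open cube. Couple $\theta$ and $\theta'$ in this way, and take $\theta''$ independent of both. The chain rule and joint convexity of the divergence give
$$\mathrm{KL}(P_j\|P_0)\le En_j\,(2n\mu^2/J+3\mu^2)\le40\,n^2h\mu^2/J,$$
where we used $En_j\le8nh$ and $J\le n$.

By (A.2), the two bounds yield $\mathrm{KL}(P_j\|P_0)\le40c_1\ell$. If $M=1$, Pinsker's inequality shows that every test has average error at least $(1-\sqrt{20c_1})/2$. In the uniform case, Fano's inequality gives the bound
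$$1-\frac{40c_1\log n+\log2}{\log(M+1)};$$
see Tsybakov (2009, Chapter 2). By (A5), both bounds exceed $2/5$ for small $c_1$ and large $n$. Together with the reduction and (A.2), this proves the theorem. □

### A.5 Proof of Theorem 4

We identify functions with their vectors of sample values, and use $\langle v,v'\rangle_n=n^{-1}v^Tv'$. Let $H_\alpha$ project onto the centred vectors that are constant on the cells of $X_\alpha$. Put $u(x)=\cos2\pi x$ and $\mathbf u=\{u(X_{i1})\}_{i=1}^n$. In both examples below, $X_1$ is uniform and independent of the cell containing $X_2$, and all cells have probability at least $1/(2N)$.

*Preliminaries.* We use the matrix Chernoff bound of Tropp (2012). Consider $n$ i.i.d. vectors in $\mathbb R^D$ with identity second moment and squared length at most $R$. Their empirical second moment is within $\epsilon\in(0,1)$ of the identity, except with probability $2De^{-n\epsilon^2/(3R)}$.

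Apply this to an orthonormal basis of the additive step functions, for which $D$ and $R$ are $O(N)$. It shows that $\|H_1H_2\|=o_p(1)$, and that all cells are occupied with probability tending to one. The normal equations $\hat f_1=H_1(\mathbf Y-\hat f_2)$ and $\hat f_2=H_2(\mathbf Y-\hat f_1)$ then give
$$\|\hat f_2-H_2\mathbf Y\|_n=o_p(\|H_1\mathbf Y\|_n+\|H_2\mathbf Y\|_n). \tag{A.3}$$
The matrix $EH_2$ commutes with permutations, annihilates constants and has trace below $N$. Its norm is therefore at most $N/(n-1)$. For any vector $v$ determined by the $X_{i1}$, it follows that
$$\|H_2v\|_n=O_p(\sqrt{N/n})\,\|v\|_n . \tag{A.4}$$

Let $\mathbf w$ have entries $n\int_0^1u(x)W_i(x)\,dx$. By Lemma A.2 these entries are uniformly $O_p(1)$, and $(b_0,b_1)\to(1,0)$ in probability, uniformly on $[h,1-h]$. Hence $\|\mathbf w-\mathbf u\|_n=o_p(1)$. Since $\int u=0$,
$$\sup_x|\hat m_{\rm LS}(x)-\tilde m_1(x)|\ge\Big|\int_0^1u\,(\hat m_{\rm LS}-\tilde m_1)\Big|=|\langle\mathbf w,m_2-\hat f_2\rangle_n| . \tag{A.5}$$

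*Case $N<n^{1/(\beta+1)}$.* Take the density $1+\frac12u(x_1)\sin(2\pi Nx_2)$ and $Y=m_2(X_2)=c_1N^{-\beta}\sin(2\pi NX_2)$. For small $c_1$ this distribution is in $\mathcal P_n$. We have
$$\langle\mathbf w,m_2\rangle_n=c_1N^{-\beta}\{1/8+o_p(1)\}.$$
By (A.3) and (A.4), $|\langle\mathbf w,\hat f_2\rangle_n|\le\|H_2\mathbf w\|_n\|\hat f_2\|_n=o_p(N^{-\beta})$. With probability tending to one, (A.5) is at least $c_1N^{-\beta}/9\ge c_1n^{-\beta/(\beta+1)}/9$.

*Case $N\ge n^{1/(\beta+1)}$.* Let $X_2$ be independent of $X_1$, with density $1+u/2$. Take $Y=u(X_1)s(X_2)$, where $s=u/2-1/8$. Then $Eu(X_1)=Es(X_2)=0$, so $m=0$ and the distribution is in $\mathcal P_n$.

Given either predictor, the $Y_i$ are independent, centred and bounded by one. Thus $E\|H_\alpha\mathbf Y\|_n^2\le N/n$, and (A.3) and (A.4) give
$$\langle\mathbf w,\hat f_2\rangle_n=n^{-1}\mathbf u^TH_2\mathbf S\mathbf u+o_p(N/n),\qquad \mathbf S=\operatorname{diag}\{s(X_{i2})\}.$$
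Given the $X_{i2}$, the quadratic form has variance at most $C\operatorname{tr}(H_2\mathbf S^2)\le CN$ and mean $\frac12\operatorname{tr}(H_2\mathbf S)$. This trace is the sum of the $N$ cell averages of $s$, less the overall average. As $s$ is Lipschitz, it equals $N\int_0^1s+O(1)=-N/8+O(1)$. Hence (A.5) equals $\{1/16+o_p(1)\}N/n$. Since $N/n\ge n^{-\beta/(\beta+1)}$, the proof is complete. □
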